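# A Hamming Bound on Test Length for Sparse Latent Class Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Culpepper and Liang (2020) showed that a sparse latent class model with $K$ binary attributes can be generically identified from $J=2K+1$ binary items. In their definition the class proportions are unrestricted, and the true parameter must be distinguished from parameters of every sparsity pattern. We study how far the test can be shortened under this definition. For $K\notin\{5,6,7\}$, we prove that no sparsity pattern is generically identifiable unless $2^J\ge 2^K(J+1)$. The result covers the probit, logit, log and identity links, and for $K\ge8$ it persists under the monotonicity constraints of that paper. Combined with a known uniqueness theorem for binary tensors, it gives the exact length of the shortest test that is generically identifiable up to relabeling of classes, except for $K\in\{5,6,7\}$ and $K=2^m-m-1$ with $m\ge3$. In those cases it gives the length to within one item. The proof shows that every distribution sufficiently close to a strictly positive product distribution is a mixture of $2^J/(J+1)+O(2^{J/2})$ product distributions. The leading term is optimal.

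**Key words:** sparse latent class models, generic identifiability, test length, Bernoulli mixtures, linear codes.

## 1. Introduction

Cognitive diagnostic models explain responses to $J$ test items through $K$ binary attributes. In the sparse latent class model (SLCM) of Chen et al. (2020), each response is regressed on all main effects and interactions of the attributes. A binary matrix $\boldsymbol\Delta$ records which coefficients are active. This matrix is to be learned from data, so the true parameter has to be distinguishable from parameters with any other pattern.

Chen et al. (2020) proved that almost every parameter with pattern $\boldsymbol\Delta$ has this property when two conditions hold. Two disjoint blocks of $K$ items must each be matched to the attributes through main effects, and every attribute must have a further main effect outside these blocks. This takes at least $2K+1$ items. The authors left open what is necessary.

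For the saturated model, in which all coefficients are active, results on binary tensors show that about $K+\log_2K$ items suffice (Bocci and Chiantini 2013; Casarotti and Mella 2023). Counting its parameters gives the necessary condition

$$2^J\ \ge\ 2^K(J+1). \tag{1}$$

This is also the Hamming bound for a code of length $J$ that carries $K$ bits and corrects one error.

The count does not settle the sparse case. A sparse model can have few enough parameters to fit into $K+1$ items. It also occupies a null set of the saturated model, so failure of identifiability at almost every saturated parameter says nothing about it. Chen et al. (2020, Sect. 3.3) pointed out this obstacle for sufficient conditions, and it applies equally to necessary ones. A well-chosen pattern might therefore permit a test shorter than (1) allows.

We show that no such pattern exists for $K\notin\{5,6,7\}$. In the three remaining cases, sparsity can save at most one item. For $K\ge8$ the proof constructs competing models without using the true pattern. Every SLCM contains distributions close to independence, and we represent all sufficiently close distributions exactly with fewer than $2^K$ classes whenever (1) fails.

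Section 2 fixes the model. Section 3 reviews earlier work, states the results and gives the core of the proof. Section 4 constructs the mixtures, and Sect. 5 discusses what remains open. The other proofs are in the appendices.

## 2. Model and Definitions

### 2.1. Model Setup

A subject has profile $\boldsymbol\alpha\in\{0,1\}^K$ with probability $\pi_{\boldsymbol\alpha}>0$. Given the profile, the responses $Y_1,\dots,Y_J$ are independent Bernoulli variables with success probabilities

$$\theta_{j,\boldsymbol\alpha}=\Psi\Big(\sum_{A\subseteq\{1,\dots,K\}}\beta_{j,A}\prod_{k\in A}\alpha_k\Big).$$

Throughout, $\Psi$ maps an open interval $I\subseteq\mathbb R$ onto $(0,1)$ and has a continuous positive derivative. The matrix $\boldsymbol B=(\beta_{j,A})$ must keep all linear predictors in $I$. This includes the probit, logit, log and identity links. By Möbius inversion, every array $(\theta_{j,\boldsymbol\alpha})$ with entries in $(0,1)$ comes from exactly one $\boldsymbol B$.

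A *sparsity pattern* is a binary matrix $\boldsymbol\Delta=(\delta_{j,A})$ with active intercepts, $\delta_{j,\emptyset}=1$. Let $\Omega_{\boldsymbol\Delta}$ be the set of $(\boldsymbol\pi,\boldsymbol B)$ with $\beta_{j,A}=0$ whenever $\delta_{j,A}=0$. It carries Lebesgue measure in its free coordinates.

Let $\boldsymbol q_j\in\{0,1\}^K$ indicate the attributes that occur in an active term of item $j$. The *monotonicity constraints*, which Chen et al. (2020) take from Xu (2017), amount to

$$\theta_{j,\boldsymbol 0}\le\theta_{j,\boldsymbol\alpha}<\theta_{j,\boldsymbol q_j}\qquad\text{for all }\boldsymbol\alpha\ne\boldsymbol 0\text{ with }\boldsymbol\alpha\not\succeq\boldsymbol q_j. \tag{2}$$

We impose them only where stated.

### 2.2. Generic Identifiability

Two parameters are *equivalent* if their class proportions and response probabilities agree after a permutation of the $2^K$ classes. This is the equivalence that Kruskal's theorem delivers. Our lower bounds hold a fortiori if only attribute permutations are allowed.

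**Definition 1** (Chen et al. 2020). Let $C_{\boldsymbol\Delta}$ be the set of parameters in $\Omega_{\boldsymbol\Delta}$ whose response distribution is also produced by an inequivalent parameter with $K$ attributes and any pattern. The space $\Omega_{\boldsymbol\Delta}$ is *generically identifiable* if $C_{\boldsymbol\Delta}$ has measure zero in it.

The set $C_{\boldsymbol\Delta}$ is Borel, since it is the preimage of a semialgebraic set under a continuous map.

**Definition 2.** Let $J^*(K)$ be the least $J$ for which some $\Omega_{\boldsymbol\Delta}$ with $K$ attributes and $J$ items is generically identifiable. Let $H(K)$ be the least $J$ satisfying (1). Call $K$ *perfect* if (1) is an equality at $J=H(K)$.

Thus $H(K)-K$ is the least $d$ with $2^d\ge K+d+1$, and $H(K)=K+\log_2K+O(1)$. The perfect values are $K=2^m-m-1$ with $m\ge2$, namely $1,4,11,26,57,\dots$.

## 3. The Shortest Identifiable Test

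### 3.1. Prior Work

The bound $2K+1$ goes back to Allman et al. (2009), who applied the theorem of Kruskal (1977) to unrestricted Bernoulli mixtures. Chen et al. (2020) and Gu and Xu (2020) obtained it for restricted models. Culpepper (2023) and Lin and Xu (2026) weakened the reliance of identifiability conditions on single-attribute items. For unrestricted mixtures, Bocci and Chiantini (2013) and Bocci et al. (2014) went far beyond Kruskal's range, and Casarotti and Mella (2023) came within one class of the parameter count.

Less is known about necessity under sparsity. For general restricted latent class models with an unknown $\boldsymbol Q$-matrix, Gu and Xu (2021) showed that each attribute needs three items and that the attributes must be matchable to distinct items. For large $K$, these two requirements force only $J\ge K$. A count within $\Omega_{\boldsymbol\Delta}$ gives $2^J\ge2^K+|\boldsymbol\Delta|$, where $|\boldsymbol\Delta|$ is the number of active coefficients, and this allows $J=K+1$. We know of no earlier bound for all patterns that forces $J-K$ to grow.

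Our construction is related to bounds on maximal tensor rank. Blekherman and Teitler (2015) bounded maximal rank by twice the generic rank, by cancelling an interior point of the set of tensors of that rank. Buczyński and Michałek (2026) removed the factor two asymptotically for three-way tensors. These bounds allow signed terms, so they do not yield probability mixtures. Indeed, representing every distribution on $\{0,1\}^J$ takes $2^{J-1}$ product distributions (Montúfar 2013). We borrow the idea of cancelling an interior point. We also borrow the use of codes to arrange tangent spaces from Catalisano et al. (2002) and Draisma (2008).

### 3.2. Necessary Conditions

**Theorem 1.** *Let $K\notin\{5,6,7\}$ and $2^J<2^K(J+1)$. Then $\Omega_{\boldsymbol\Delta}$ is not generically identifiable for any $\boldsymbol\Delta$. For $K\ge8$, this remains true when (2) is imposed on both the true and the competing parameters. For $K\in\{5,6,7\}$, no $\Omega_{\boldsymbol\Delta}$ with $J\le K+2$ is generically identifiable.*

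**Remark 1.** For $K\ge8$, the proof locates the failure. For every $\boldsymbol B$, identifiability fails whenever one class proportion is close enough to one. For every choice of intercepts, it fails for all $\boldsymbol\pi$ whenever the other coefficients are small enough.

**Remark 2.** An excess of parameters among the competitors does not by itself prevent uniqueness. Suppose response probabilities $0$ and $1$ were allowed. Let $K$ items reproduce the attributes and one more item report their parity. A product distribution supported on strings of even weight must be a point mass. This mixture on $K+1$ items is therefore unique for every $\boldsymbol\pi$, although (1) fails.

**Theorem 2.** *The shortest generically identifiable test satisfies the following.*

1. *$J^*(K)=H(K)$ if $K=1$, or if $K$ is not perfect and $K\notin\{5,6,7\}$.*
2. *$J^*(K)\in\{H(K),H(K)+1\}$ if $K\ge4$ is perfect.*
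3. *$J^*(K)\in\{H(K)-1,H(K)\}$ if $K\in\{5,6,7\}$.*

The upper bounds come from known results on the saturated model. Our contribution is the lower bounds.

**Table 1.** Test lengths for selected $K$.

| $K$ | 2 | 3 | 4 | 5 | 8 | 10 | 11 | 12 | 20 |
|---|---|---|---|---|---|---|---|---|---|
| $2K+1$ | 5 | 7 | 9 | 11 | 17 | 21 | 23 | 25 | 41 |
| $J^*(K)$ | 5 | 6 | 7 or 8 | 8 or 9 | 12 | 14 | 15 or 16 | 17 | 25 |

The bound also constrains long tests. For a set $S$ of attributes, let $J_{\boldsymbol\Delta}(S)$ count the items $j$ with $\delta_{j,A}=1$ for some nonempty $A\subseteq S$.

**Theorem 3.** *If $\Omega_{\boldsymbol\Delta}$ is generically identifiable, then $J_{\boldsymbol\Delta}(S)\ge J^*(|S|)$ for every nonempty $S$.*

Each attribute thus needs three such items, each pair five, and each triple six. In general, $s$ attributes need $s+\log_2s-O(1)$ items. Interactions with attributes outside $S$ do not count.

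The construction behind these results gives the following statement about Bernoulli mixtures.

**Theorem 4.** *Let $J\ge2$. Every strictly positive product distribution on $\{0,1\}^J$ has a neighborhood in the probability simplex whose members are all mixtures of at most*

$$\frac{2^J}{J+1}+7\cdot2^{J/2}$$

*strictly positive product distributions. Fewer than $2^J/(J+1)$ components cannot cover such a neighborhood.*

### 3.3. Proof of the Lower Bound

Let $V_J$ be the $2^J$-dimensional space of real polynomials in $t_1,\dots,t_J$ that have degree at most one in each variable. We identify a response distribution with $\mathbb E\prod_j(1+Y_jt_j)\in V_J$. This identification is linear and injective, and the constant term is the total mass. For $x\in\mathbb R^J$, put

$$v(x)=\prod_{j=1}^J(1+x_jt_j),\qquad T(x)=\operatorname{span}\Big\{v(x),\frac{\partial v}{\partial x_1}(x),\dots,\frac{\partial v}{\partial x_J}(x)\Big\}.$$

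For $x\in(0,1)^J$, $v(x)$ is the product distribution with success probabilities $x$. We use the same notation for subsets of the variables.

Call a list of points $x_1,\dots,x_r\in\mathbb R^J$ *regular* if $\sum_iT(x_i)=V_J$. Repetitions are allowed. Regularity is preserved by small perturbations and by adding points.

**Lemma 1.** *Let $x_1,\dots,x_r$ be regular, and let $F=\sum_i\lambda_iv(x_i)$ with all $\lambda_i\ne0$.*

1. *The map $(\lambda',x')\mapsto\sum_i\lambda_i'v(x_i')$ is a submersion at $(\lambda,x)$. In particular, it maps every neighborhood of $(\lambda,x)$ onto a neighborhood of $F$.*
2. *For $\theta\in\mathbb R^J$ and $s\ne0$, the list $(\theta+sx_i)$ is regular. If $F=1$, then $\sum_i\lambda_iv(\theta+sx_i)=v(\theta)$.*

*Proof.* The derivative in part 1 has image $\sum_iT(x_i)$. For part 2, take the tensor product of the invertible linear maps $1\mapsto1+\theta_jt_j$, $t_j\mapsto st_j$. It sends $v(x)$ to $v(\theta+sx)$ for all $x$, and hence sends $T(x)$ onto $T(\theta+sx)$. □

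**Definition 3.** Let $\mu(J)$ be the least $r$ such that $1=\sum_{i=1}^r\lambda_iv(x_i)$ for a regular list in $\mathbb R^J$ and weights $\lambda_i>0$.

The next proposition is proved in Sect. 4.

**Proposition 1.** *If $K\ge8$ and $J<H(K)$, then $\mu(J)\le2^K-2$.*

*Proof of Theorem 1 for $K\ge8$.* Since $2^J/(J+1)$ increases with $J$, the hypothesis says that $J<H(K)$.

Fix $\theta\in(0,1)^J$. Lemma 1(2), with $s$ small, writes $v(\theta)$ as a positive combination over a regular list of $\mu(J)$ points in $(\eta,1-\eta)^J$, for some $\eta>0$. By Lemma 1(1), every member of some open ball $U_\theta\subset V_J$ around $v(\theta)$ is a positive combination over $\mu(J)$ points of this box.

Let $P\in U_\theta$ be a distribution and let $0<\eta'<\eta$. For small $\varepsilon>0$,

$$P-\varepsilon v(\eta'\boldsymbol 1)-\varepsilon v\big((1-\eta')\boldsymbol 1\big)\in U_\theta .$$

Thus $P$ is a mixture of $\mu(J)+2\le2^K$ product distributions. The weights sum to one because $P$ has constant term one. We reach exactly $2^K$ classes by splitting components inside the box, using

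$$v(x)=\tfrac12v\big(x+(\rho,0,\dots,0)\big)+\tfrac12v\big(x-(\rho,0,\dots,0)\big)$$

with $\rho$ small.

Assign profile $\boldsymbol 0$ to the point $\eta'\boldsymbol 1$, profile $\boldsymbol 1$ to the point $(1-\eta')\boldsymbol 1$, and the other profiles arbitrarily. On every item, profile $\boldsymbol 0$ has the strictly smallest success probability and profile $\boldsymbol 1$ the strictly largest. Hence every $\boldsymbol q_j$ equals $\boldsymbol 1$, and (2) holds. Different values of $\eta'$ give inequivalent parameters. So no parameter with distribution $P$ is identifiable.

Now fix any $\boldsymbol\Delta$. Suppose $\boldsymbol B$ is close to the matrix with intercepts $\Psi^{-1}(\theta_j)$ and all other entries zero. Then every class distribution lies in the convex set $U_\theta$, and so does every mixture of them. Therefore $C_{\boldsymbol\Delta}$ contains a nonempty open subset of $\Omega_{\boldsymbol\Delta}$. The part of this subset where all active coefficients other than intercepts are positive is still open and nonempty, and it satisfies (2). □

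This also proves the second assertion of Remark 1. For the first, take $\theta$ to be the success probabilities of the dominant class. The cases $K\le7$ of Theorem 1, and Theorems 2 and 3, are proved in Appendix B.

## 4. Mixtures Near Independence

We need a short regular list with a positive combination equal to $1$. We first build a regular list that is invariant under a large group of sign changes. Most coefficients of its sum then vanish, and a few distant points cancel the rest.

Below, *generic* means outside the zero set of a nonzero polynomial. A spanning condition on vectors that depend polynomially on some points holds generically as soon as it holds once. Finitely many generic conditions can be met simultaneously.

**Lemma 2** (Catalisano et al. 2011, Theorem 4.1). *Unless $(b,n)=(4,3)$, generic $w_1,\dots,w_n\in\mathbb R^b$ satisfy*

$$\dim\sum_iT(w_i)=\min\{(b+1)n,\,2^b\}.$$

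This is their theorem on secant dimensions, restated through Terracini's lemma. It passes from complex to real points because it asserts that a polynomial minor is nonzero.

The vectors $v(w)$ span $V_b$, so a generic one enlarges any given proper subspace. Consequently, for $(b,n)\ne(4,3)$ and generic points,

$$\sum_{i=1}^nT(w_i)+\sum_{l=1}^{n'}\mathbb R\,v(w_l')=V_b\qquad\text{whenever }(b+1)n+n'\ge2^b. \tag{3}$$

### 4.1. Cancellation with Positive Weights

A *null product* is a polynomial $\prod_{j=1}^J(\xi_j+\zeta_jt_j)$ with at least one $\xi_j=0$.

**Lemma 3.** *Let $F$ be a positive combination over a regular list of $r$ points. If $F-F(0)$ is a sum of $s$ null products, then $\mu(J)\le r+s$.*

*Proof.* Write $F=F(0)+N_1+\dots+N_s$. Each $-N_l$ is also a null product. Replace each of its zero constants $\xi_j$ by $\pm\varepsilon$, with signs chosen to make the product of all the constants positive. The result has the form $\kappa_lv(z_l)$ with $\kappa_l>0$, and it tends to $-N_l$ as $\varepsilon\to0$. Hence

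$$F(0)-\sum_{l=1}^s\kappa_lv(z_l)\longrightarrow F.$$

By Lemma 1(1), for small $\varepsilon$ the left side is a positive combination over a regular list of $r$ points. Move the $s$ terms to the other side and divide by $F(0)>0$. □

Write $J=c+b$ with $b,c\ge1$. A subgroup $\Gamma\subseteq\{\pm1\}^c$ acts on $\mathbb R^c\times\mathbb R^b$ by changing signs in the first block. An *orbit* is a list $((\gamma x,w))_{\gamma\in\Gamma}$.

**Lemma 4.** *Suppose that $|\Gamma|=2^{c-a}$ and that some $M$ orbits together form a regular list. Then*

$$\mu(J)\le2^{c-a}M+(2^a-1)\Big\lceil\frac{2^b}{b+1}\Big\rceil+2^{b-1}. \tag{4}$$

*Proof.* Let $g=\lceil2^b/(b+1)\rceil$, and let $(x_i,w_i)$, $i\le M$, represent the orbits. We may take these points generic. Then all entries of the $x_i$ are nonzero. If $M\ge g$, Lemma 2 also makes $w_1,\dots,w_g$ regular in $\mathbb R^b$. Its exception does not arise, since $g=4$ when $b=4$.

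For $R\subseteq\{1,\dots,c\}$ write $x^R=\prod_{j\in R}x_j$. Let $\mathcal R$ be the family of sets $R$ with $\gamma^R=1$ for all $\gamma\in\Gamma$. It has $2^a$ members, and $\sum_\gamma\gamma^R=0$ for every other $R$. Give each point of orbit $i$ the weight $\lambda_i/|\Gamma|$. The weighted sum is

$$F=\sum_{R\in\mathcal R}t^RX_R,\qquad X_R=\sum_{i=1}^M\lambda_i\,x_i^R\,v(w_i).$$

Take $\lambda_i=1$ for $i\le g$ and $\lambda_i=\varepsilon$ otherwise. For small $\varepsilon>0$, each $X_R$ is a real linear combination of at most $g$ vectors $v(w)$. This is immediate if $M\le g$. Otherwise it follows from Lemma 1(1) applied at $\varepsilon=0$, where the coefficients $x_i^R$, $i\le g$, are nonzero. Each term $t^RX_R$ with $R\ne\emptyset$ is therefore a sum of at most $g$ null products.

Finally, write $X_\emptyset=\sum_Et^E(\xi_E+\zeta_Et_J)$, where $E$ ranges over the subsets of $\{c+1,\dots,J-1\}$. After removal of the constant $\xi_\emptyset=F(0)$, this is a sum of $2^{b-1}$ null products. Apply Lemma 3. □

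### 4.2. Regular Lists from Linear Codes

For $y\in\mathbb F_2^c$, let $(-1)^y$ be the corresponding sign vector and put $e_y=v((-1)^y)$. The $e_y$ form a basis of $V_c$, so $V_J=\bigoplus_ye_yV_b$. Let $y^{(j)}$ be $y$ with coordinate $j$ flipped. Because $v$ is affine in each coordinate,

$$T\big((-1)^y,w\big)\ \supseteq\ e_y\,T(w)+\sum_{j=1}^c\mathbb R\,e_{y^{(j)}}\,v(w). \tag{5}$$

**Lemma 5.** *Let $h_1,\dots,h_c$ be distinct nonzero vectors that span $\mathbb F_2^a$. Let $n(u)$, $u\in\mathbb F_2^a$, be nonnegative integers, none equal to $3$ if $b=4$, such that*

$$(b+1)\,n(u)+\sum_{j=1}^cn(u+h_j)\ge2^b\qquad\text{for all }u. \tag{6}$$

*Then (4) holds with $M=\sum_un(u)$.*

*Proof.* Put $\sigma(y)=\sum_jy_jh_j$. Choose jointly generic lists $W_u$ of $n(u)$ points in $\mathbb R^b$. The points

$$\big((-1)^y,w\big),\qquad y\in\mathbb F_2^c,\quad w\in W_{\sigma(y)},$$

form $M$ orbits of the group $\{(-1)^y:\sigma(y)=0\}$, which has order $2^{c-a}$.

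Fix $y$ and let $u=\sigma(y)$. Apply (5) to the points over $y$ and over each $y^{(j)}$. The sum of their spaces $T$ contains $e_y$ times

$$\sum_{w\in W_u}T(w)+\sum_{j=1}^c\ \sum_{w\in W_{u+h_j}}\mathbb R\,v(w).$$

The indices $u,u+h_1,\dots,u+h_c$ are distinct, so (3) and (6) show that this space is $V_b$. This holds for every $y$, so the list is regular and Lemma 4 applies. □

### 4.3. Proofs of Theorem 4 and Proposition 1

*Proof of Theorem 4.* Let $b=\lfloor J/2\rfloor$ and $c=J-b\le b+1$. Choose $a$ with $2^{a-1}\le c<2^a$, and choose any $c$ distinct nonzero vectors in $\mathbb F_2^a$. They are too many to lie in a proper subspace. The constant $n(u)=\lceil2^b/(J+1)\rceil$ satisfies (6), and it equals $2$ when $b=4$.

The first term of (4) is then at most $2^J/(J+1)+2^c$, and $2^c\le2\cdot2^b$. Since $2^a\le2(b+1)$, the second term is at most $2\cdot2^b+2(b+1)\le4\cdot2^b$. Hence

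$$\mu(J)\le\frac{2^J}{J+1}+7\cdot2^{J/2}. \tag{7}$$

Lemma 1 turns (7) into the first assertion, as in Sect. 3.3. For the second, mixtures of $r$ product distributions form a semialgebraic set of dimension at most $r(J+1)-1$. □

*Proof of Proposition 1.* First,

$$\mu(J)\le\mu(J+1)\le2\mu(J). \tag{8}$$

For the left inequality, set $t_{J+1}=0$. This maps $v(x,z)$ to $v(x)$ and $T(x,z)$ onto $T(x)$. For the right inequality, replace each $x_i$ by the two points $(x_i,\pm1)$, each with half the weight. The new list is regular because $T(x_i,\pm1)\supseteq(1\pm t_{J+1})T(x_i)$.

Next we bound $\mu$ at selected lengths.

- **$J=11$.** In Lemma 5 take $a=3$, $c=7$ and $b=4$, with all nonzero vectors of $\mathbb F_2^3$. Let $n(u)=2$ for four values of $u$ and $n(u)=1$ for the other four. The left side of (6) is $12+4n(u)\ge16$. Thus $\mu(11)\le16\cdot12+7\cdot4+8=228\le2^8-2$.
- **$J=16$.** Appendix A shows that $\mu(16)\le4074\le2^{12}-2$.
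- **$J=2^m$ with $m\ge5$.** The inequality $8J(J+1)\le2^{J/2}$ holds at $J=32$ and is preserved when $J$ doubles. It gives $2^J/J-2^J/(J+1)\ge8\cdot2^{J/2}$. By (7), $\mu(J)\le2^{J-m}-2$.

By (8), the bound $\mu(J)\le2^{J-m}-2$ therefore holds for $m=3$ and all $J\ge11$. It also holds for $m\ge4$ and all $J\ge2^m$.

Now let $K\ge8$ and write $J_0=H(K)-1=K+m$. Then $m\ge3$ and $J_0\ge11$. Since (1) fails at $J_0$, we also have $J_0\ge2^m$. Hence $\mu(J)\le\mu(J_0)\le2^K-2$ for all $J\le J_0$. □

## 5. Discussion

Under the definition of Chen et al. (2020), the test length $2K+1$ can be reduced to $K+\log_2K+O(1)$ and no further. Outside the exceptional cases of Theorem 2, the best sparse pattern needs exactly as many items as the saturated model. Theorem 3 turns this into a check on each group of attributes in a longer test.

A gap of one item remains for $K=5,6,7$ and for perfect $K\ge4$. The inequality $\mu(8)\le32$ would close the first three cases, by (8) and the observation that opens Appendix B.2. At the perfect values, (1) is an equality and leaves no spare classes, so a different argument is needed.

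The lower bound concerns competitors of arbitrary pattern. It does not apply when $\boldsymbol\Delta$ is known or when high-order interactions are excluded in advance. It exhibits an open set of nonidentifiable parameters, which may be small, and it does not assert that every parameter is nonidentifiable. We have also not determined which sparse patterns attain the minimal length.

## A. A Regular List for Sixteen Items

We construct $31$ orbits to which Lemma 4 applies with $c=11$, $a=4$ and $b=5$. This gives

$$\mu(16)\le128\cdot31+15\cdot6+16=4074.$$

Write points of $\mathbb R^7$ as $(z,w)\in\mathbb R^2\times\mathbb R^5$.

**Lemma 6.** *For generic points, eight spaces $T(z_i,w_i)$ and sixteen spaces $V_2\,v(w_l')$ have direct sum $V_7$.*

*Proof.* The dimensions add to $8\cdot8+16\cdot4=128$, so it suffices to find one choice for which the spaces span. Put two of the $z_i$ at each vertex of $\{\pm1\}^2$. By (5), for each $y\in\mathbb F_2^2$ the sum contains $e_y$ times the span of:

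- two spaces $T(w_i)$, from that vertex;
- four vectors $v(w_i)$, from the two adjacent vertices;
- the sixteen vectors $v(w_l')$.

Since $6\cdot2+20=32$, this span is generically $V_5$ by (3). □

Let $u_1,u_2,u_3$ be the nonzero elements of $\mathbb F_2^2$. Let $(h_j,f_j)$, $j=1,\dots,9$, run through the four pairs $(u_1,f)$ and the four pairs $(u_2,f)$ with $f\in\mathbb F_2^2$, together with $(u_3,0)$. For $y\in\mathbb F_2^9$, put $\sigma(y)=\sum_jy_jh_j$ and $\tau(y)=\sum_jy_jf_j$.

Choose jointly generic lists $W_u\subset\mathbb R^2\times\mathbb R^5$, $u\in\mathbb F_2^2$, of sizes $7,8,8,8$. Consider the points

$$\big((-1)^y,\ (-1)^{\tau(y)}z,\ w\big)\in\mathbb R^{16},\qquad y\in\mathbb F_2^9,\quad(z,w)\in W_{\sigma(y)},$$

where signs act coordinatewise. They form $31$ orbits of the group $\{((-1)^y,(-1)^{\tau(y)}):\sigma(y)=0\}$. This group has order $2^7$ and acts on the first eleven coordinates.

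To prove regularity, fix $y$ and let $u=\sigma(y)$. Apply (5) in the first nine coordinates. The sum of the spaces $T$ contains $e_y$ times a subspace of $V_7$. After the invertible sign change by $\tau(y)$, this subspace is

$$\sum_{(z,w)\in W_u}T(z,w)+\sum_{j=1}^9\ \sum_{(z,w)\in W_{u+h_j}}\mathbb R\,v\big((-1)^{f_j}z,w\big).$$

Both entries of each $z$ are nonzero, so the four vectors $v((-1)^fz)$ span $V_2$. The subspace therefore equals

$$\sum_{W_u}T(z,w)\ +\sum_{W_{u+u_1}\cup W_{u+u_2}}V_2\,v(w)\ +\sum_{W_{u+u_3}}\mathbb R\,v(z,w).$$

If $W_{u+u_3}$ is the list of size seven, the first two sums already give $V_7$ by Lemma 6. Otherwise they lack one summand of that lemma, and so have codimension $8$ or $4$. The third sum then supplies eight further generic vectors $v(z,w)$, which fill the space. This holds for every $y$, so the list is regular. □

## B. Proofs of Theorems

### B.1. Proof of Theorem 3

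Consider the $2^{|S|}$ profiles supported in $S$. On these profiles, every item not counted by $J_{\boldsymbol\Delta}(S)$ has a constant success probability. If $J_{\boldsymbol\Delta}(S)=0$, weight can be moved freely among them, and no parameter is identifiable.

Otherwise the counted items, with the normalized proportions of these profiles, form an SLCM with $|S|$ attributes. Its pattern $\boldsymbol\Delta_S$ consists of the counted rows and the columns $A\subseteq S$. This defines a restriction map $\Omega_{\boldsymbol\Delta}\to\Omega_{\boldsymbol\Delta_S}$.

Suppose the restriction of a parameter has an inequivalent competitor. Append the constant items to that competitor, rescale its weights, and substitute it for the $2^{|S|}$ original classes. The response distribution is unchanged, while the multiset of weighted classes changes. Hence $C_{\boldsymbol\Delta}$ contains the preimage of $C_{\boldsymbol\Delta_S}$.

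Parametrize $\boldsymbol\pi$ by the normalized proportions of the selected profiles and the proportions of the other profiles. In these smooth coordinates, restriction is a coordinate projection of an open set. Each fiber is nonempty, since the omitted intercepts can be chosen in $I$ and the other omitted coefficients can be set to zero. By Fubini's theorem, a set of positive measure has a preimage of positive measure. So $C_{\boldsymbol\Delta_S}$ is null, which gives $J_{\boldsymbol\Delta}(S)\ge J^*(|S|)$. □

### B.2. Proof of Theorem 1 for $K\le7$

We use the following observation. Suppose (1) fails and $P$ is a positive mixture over a regular list of at most $2^K$ points in $(0,1)^J$. Repeat points, dividing their weights, to obtain exactly $2^K$. The submersion in Lemma 1(1) then has a domain of dimension $2^K(J+1)>2^J$. Every distribution near $P$ therefore has infinitely many representations. Equivalence classes are finite, so none of these distributions is identifiable. If $P$ comes from a parameter in $\Omega_{\boldsymbol\Delta}$, then $C_{\boldsymbol\Delta}$ contains a nonempty open set.

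Let $K=1$ and $J\le2$. We have $\mu(1)=1$, using the point $x=0$, and $\mu(2)\le2$ by (8). By Lemma 1(2), the observation applies to any parameter whose only nonzero coefficients are intercepts. Thus $J^*(1)\ge3=H(1)$.

Let $K\ge2$ and $J\le K+2$, so that (1) fails. Suppose $\Omega_{\boldsymbol\Delta}$ is generically identifiable. By Theorem 3, three items, say $1,2,3$, have an active main effect of attribute $1$. So $\Omega_{\boldsymbol\Delta}$ contains the parameter with uniform $\boldsymbol\pi$ and

$$\theta_{j,\boldsymbol\alpha}=\tfrac14+\tfrac12\alpha_1\quad(j\le3),\qquad\theta_{j,\boldsymbol\alpha}=\tfrac12\quad(j>3).$$

Its distribution is the uniform mixture over the $2^{J-2}\le2^K$ points $\tfrac12\boldsymbol 1+\tfrac14x$, where $x\in\{\pm1\}^J$ has its first three entries equal. Every sign vector is within one flip of such an $x$. The space $T(x)$ contains $v(x')$ for every $x'$ within one flip of $x$, and the vectors $v(x')$, $x'\in\{\pm1\}^J$, form a basis of $V_J$. With Lemma 1(2), this shows that the list is regular. The observation now gives a contradiction.

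Hence $J^*(K)\ge K+3$. This bound equals $H(K)$ for $K=2,3,4$, and it equals $H(K)-1$ for $K=5,6,7$. □

### B.3. Proof of Theorem 2

Theorem 1 gives the lower bounds. For $K=1$, three items suffice by Allman et al. (2009, Corollary 5).

For $K\ge2$ we use Casarotti and Mella (2023; Theorem 26 of the arXiv version). It states that if $J\ge5$ and $r\le\lfloor2^J/(J+1)\rfloor-1$, then a general sum of $r$ rank-one tensors in $(\mathbb C^2)^{\otimes J}$ has rank $r$ and a unique decomposition into $r$ such terms.

Let $J$ be least with $2^{J-K}\ge J+2$. Then $J\ge5$. Moreover $J=H(K)+1$ if $K$ is perfect, and $J=H(K)$ otherwise. For $K\ge3$ we have $2^K\ge2K+2$, so $J\le2K$ and $2^K\ge J+1$. Therefore

$$2^J\ge2^K(J+2)\ge(2^K+1)(J+1).$$

For $K=2$ and $J=5$, the outer inequality holds directly. The cited theorem thus applies with $r=2^K$.

The exceptional pairs of weights and success probabilities lie in the zero set of a nonzero polynomial. Uniqueness is unaffected by a common scaling of the weights, so the exceptional set remains null when the weights sum to one. For the saturated pattern, $\boldsymbol B\mapsto(\theta_{j,\boldsymbol\alpha})$ is a diffeomorphism onto $(0,1)^{J\times2^K}$. That pattern is therefore generically identifiable. □
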